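\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
\LARGE\textbf{A SHORT PROOF OF THE SEMICIRCLE LAW FOR RANDOM MATRICES INDUCED BY LACUNARY SYSTEMS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{3ex}

\begin{abstract}
ABSTRACT. Let $(a_s)$ and $(b_d)$ be lacunary sequences, and let $f$ be a periodic function of finite Hardy--Krause variation with unit variance and mean zero in each variable. L\"obbe proved that, under a Diophantine condition on $(a_s)$, the mean spectral moments of the $N\times N$ matrices with entries
\[
N^{-1/2}f(a_{n+n'}x,b_{|n-n'|}y)
\]
converge to those of the semicircle law. We give a short, self-contained proof which integrates out $x$ and $y$ one after the other. It uses bounded variation only in $x$, uniformly in $y$, and needs only a weaker Diophantine condition of Aistleitner--Berkes type. This condition is also necessary if the moments are to converge to the semicircular ones for all such $f$ and $(b_d)$.
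\end{abstract}

\section{Introduction}

\subsection*{Lacunary sequences}

A sequence $(a_s)$ of positive integers is \emph{lacunary} if there is $q>1$ with $a_{s+1}\geq qa_s$ for all $s$. The functions $\cos(2\pi a_sx)$ then obey the central limit theorem (Salem and Zygmund \cite{SZ}). For other periodic functions the arithmetic of the sequence matters, as Erd\H{o}s and Fortet observed for $a_s=2^s-1$, see \cite{Kac}. Aistleitner and Berkes \cite{AB} characterized the central limit theorem for functions of bounded variation by counting solutions of two-term equations. We use their condition in the following form, which includes $\nu=0$: for all fixed integers $j,j'\neq0$ and $t\geq1$,
\begin{equation}\label{D}
\sup_{\nu\in\mathbb Z}\#\{1\leq s\leq N:\ ja_{s+t}+j'a_s=\nu\}=o(N).
\end{equation}

\subsection*{Random matrix ensembles}

Wigner \cite{W} obtained the semicircle law, with density $\frac1{2\pi}\sqrt{4-u^2}$ on $[-2,2]$, by counting closed walks. Its odd moments vanish, and its moment of order $2m$ is the Catalan number $C_m=\frac{(2m)!}{m!(m+1)!}$, which counts rooted plane trees with $m$ edges. Extensions to dependent entries include those of Schenker and Schulz-Baldes \cite{SS} and of Friesen and L\"owe \cite{FL}. Bose and Mukherjee \cite{BM} proved the law for the entrywise product of a Hankel and a Toeplitz matrix built from independent random variables.

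L\"obbe \cite{L} studied a lacunary ensemble with the same pattern. Given lacunary sequences $(a_s)_{s\geq1}$, $(b_d)_{d\geq0}$ and a uniformly distributed point $(x,y)\in[0,1)^2$, let $X_N$ be the symmetric matrix with entries
\begin{equation}\label{X}
X_{n,n'}=\frac1{\sqrt N}f(a_{n+n'}x,b_{|n-n'|}y),\qquad 1\leq n,n'\leq N.
\end{equation}
His arithmetic hypothesis is that, for some $C,\varepsilon>0$ and every $K\in\mathbb N$,
\begin{equation}\label{Lo}
\sum_{1\leq s<s'\leq2N}\ \sum_{1\leq j,j'\leq N^K}\frac1{jj'}\,
\mathbf 1\Big\{|ja_{s'}-j'a_s|<\tfrac12q^{-CN^{1-\varepsilon}}a_s\Big\}=o(N).
\end{equation}

\subsection*{Main result}

\begin{theorem}\label{main}
Let $(a_s)_{s\geq1}$ and $(b_d)_{d\geq0}$ be lacunary, and let $(a_s)$ satisfy \eqref{Lo} or, more generally, \eqref{D}. Let $f:\mathbb R^2\to\mathbb R$ be measurable and one-periodic in each variable, and suppose that the variation of $f(\cdot,y)$ on $[0,1]$ is bounded uniformly in $y$. Assume that, for all $u$,
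\begin{equation}\label{f}
\int_0^1f(x,u)\,dx=\int_0^1f(u,y)\,dy=0,\qquad \int_0^1\!\!\int_0^1f(x,y)^2\,dx\,dy=1.
\end{equation}
Then for every $K\in\mathbb N$ the matrices \eqref{X} satisfy
\begin{equation}\label{mom}
\lim_{N\to\infty}\mathbb E\Big[\frac1N\Tr X_N^K\Big]=
\begin{cases}C_{K/2},&K\text{ even},\\0,&K\text{ odd}.\end{cases}
\end{equation}
In particular, their mean empirical eigenvalue distribution converges weakly to the semicircle law.
\end{theorem}

Finite variation in the sense of Hardy and Krause bounds the variation of all the sections $f(\cdot,y)$. Theorem \ref{main} therefore contains \cite[Theorem 1.1]{L}, whose conclusion is \eqref{mom}. (The words ``almost surely'' appear there, but they are applied to the mean distribution, which is not random.)

The proof in \cite{L}, the only earlier one we know of, replaces $f$ by a trigonometric polynomial of degree $N^K$ and analyses two Diophantine equations simultaneously. It compares the two resulting pairings, discards crossing pairings, and needs a further inhomogeneous estimate to avoid logarithmic losses in the main term.

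We expand $f$ in $x$ alone, which leaves a single equation. In that equation the largest Fourier index is determined by the other data. This gives a summable gain, and dominated convergence reduces the problem to \emph{fixed} Fourier indices, where \eqref{D} applies directly. After that only $O(N^{K/2+1})$ walks remain, so a qualitative mixing lemma suffices for the variable $y$. No truncation depending on $N$, no rate of approximation and no analysis of crossings is needed.

Several ingredients are borrowed. Counting solutions of a lacunary equation from the largest term downwards is classical, see Erd\H{o}s \cite{E}. It is also done in \cite{L}, where larger terms are used to locate the next one and one Fourier index of a pair is determined by the other. Lemma \ref{mix} is Fej\'er's lemma \cite[Chapter II]{Z} for several factors. Lemma \ref{walks}(b) is a variant of the compatibility of the Hankel and Toeplitz patterns in \cite[Section 5]{BM}, and Lemma \ref{walks}(c) is Wigner's count. All four lemmas are proved below.

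\section{Preliminaries}

We write $[N]=\{1,\dots,N\}$ and fix $K$. Implied constants may depend on $K$ and $q$.

\begin{lemma}\label{LD}
For a lacunary sequence, \eqref{Lo} implies \eqref{D}.
\end{lemma}

\begin{proof}
Fix $j,j',t$, let $N\geq\max(|j|,|j'|,t)$ and put $\delta=q^{-CN^{1-\varepsilon}}$. Consider the $s\leq N$ with $ja_{s+t}+j'a_s=\nu$. If $|\nu|<\delta a_s/2$, then $j$ and $j'$ have opposite signs, and the pair $(s,s+t)$ contributes at least $1/|jj'|$ to \eqref{Lo}. So there are $o(N)$ such $s$. All the others satisfy
\[
\delta a_s/2\leq|\nu|\leq(|j|+|j'|)a_{s+t}.
\]
For any two of them, $s$ and $s'$, we get $a_{s'}/a_{s+t}\leq2(|j|+|j'|)/\delta$, whence $s'-s\leq CN^{1-\varepsilon}+O_{j,j',t}(1)$. Both bounds are uniform in $\nu$.
\end{proof}

A \emph{solution} is a pair $(s,j)\in[2N]^K\times(\mathbb Z\setminus\{0\})^K$ with
\begin{equation}\label{eq}
j_1a_{s_1}+\dots+j_Ka_{s_K}=0.
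\end{equation}
Its \emph{weight} is $|j_1\cdots j_K|^{-1}$. We call $s$ \emph{paired} if each of its values occurs exactly twice. In that case $k'$ denotes the partner of $k$, so that $k'\neq k$ and $s_{k'}=s_k$. A solution is \emph{trivial} if $s$ is paired and $j_{k'}=-j_k$ for all $k$.

\begin{lemma}\label{count}
Let $(a_s)$ be lacunary and satisfy \eqref{D}. The total weight of all solutions is finite, and that of the nontrivial solutions is $o(N^{K/2})$.
\end{lemma}

\begin{proof}
At the cost of a factor $K!$ we may assume $s_1\geq\dots\geq s_K$. Say that a solution has \emph{level} $r\geq1$ if $2^{r-1}\leq\max_k|j_k|<2^r$. Cut $[K]$ into consecutive blocks at every place where $s_k-s_{k+1}>\log_q(2^{r+1}K)$. Let $B$ be a block, and let $R$ be the sum of the terms of \eqref{eq} in the earlier blocks. Each term in a later block is smaller in modulus than $\min_{k\in B}a_{s_k}/(2K)$, so
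\begin{equation}\label{block}
\Big|R+\sum_{k\in B}j_ka_{s_k}\Big|<\frac12\min_{k\in B}a_{s_k}.
\end{equation}

Fix $r$. There are $O(1)$ choices for the division into blocks and for an index $h$ with $|j_h|\geq2^{r-1}$; fix these too. Now choose the variables block by block, so that $R$ is known when $B$ is reached. The following bounds are uniform in $R$.
\begin{itemize}
\item If $|B|\geq2$, there are $O(Nr^{|B|-1})$ choices for $(s_k)_{k\in B}$, since the gaps within $B$ are $O(r)$.
\item If $B=\{k\}$, then \eqref{block} gives $2^{-r}|R|<a_{s_k}<2|R|$, which leaves $O(r)$ choices for $s_k$.
\item For $k\neq h$, the sum of $1/|j_k|$ over all choices of $j_k$ is $O(r)$.
\item Once the other variables of its block are chosen, \eqref{block} allows at most one integer $j_h$, and $1/|j_h|\leq2^{1-r}$.
\end{itemize}
Hence the solutions of level $r$ with $p$ blocks of size at least two have total weight
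\begin{equation}\label{level}
O\big(2^{-r}r^{2K}N^p\big).
\end{equation}
This is summable in $r$, and $p\leq K/2$. So the total weight is finite, and by dominated convergence it remains to show that each fixed $j$ occurs in only $o(N^{K/2})$ nontrivial solutions.

Fix $j$, and with it $r$. By \eqref{level} we may assume $p=K/2$, so that all blocks have size two. A nontrivial solution then has a block $\{k,k+1\}$ with $(s_k,j_k)\neq(s_{k+1},-j_{k+1})$. Choose the indices $s_l$ of the other blocks in $O_j(N^{K/2-1})$ ways. Equation \eqref{eq} becomes
\[
j_ka_{s_k}+j_{k+1}a_{s_{k+1}}=\nu
\]
with $\nu$ known and $t=s_k-s_{k+1}=O_j(1)$. If $t=0$, then $j_k+j_{k+1}\neq0$ and there is at most one choice for $s_{k+1}$. For each $t\geq1$ there are $o(N)$ choices by \eqref{D}, uniformly in $\nu$.
\end{proof}

The next lemma is all we need to know about the second sequence.

\begin{lemma}\label{mix}
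Let $(b_d)$ be lacunary and let $g_1,\dots,g_p$ be bounded measurable one-periodic functions. Then
\[
\int_0^1\prod_{i=1}^pg_i(b_{d_i}y)\,dy\longrightarrow\prod_{i=1}^p\int_0^1g_i(y)\,dy
\qquad\text{as }\min_{i\neq l}|d_i-d_l|\to\infty.
\]
\end{lemma}

\begin{proof}
For trigonometric polynomials the two sides are equal once the gaps are large. Indeed, a sum $\sum_i\ell_ib_{d_i}$ with bounded integer coefficients, not all zero, is then dominated by its largest term and cannot vanish. In general, approximate each $g_i$ in $L^p$ by a trigonometric polynomial. The maps $y\mapsto b_dy \bmod 1$ preserve Lebesgue measure, so by H\"older's inequality the error is small uniformly in $d_1,\dots,d_p$.
\end{proof}

A \emph{walk} is a tuple $n\in[N]^K$, read cyclically with $n_{K+1}=n_1$. Its $k$th step uses the undirected edge $\{n_k,n_{k+1}\}$, possibly a loop. The step has \emph{sum} $s_k=n_k+n_{k+1}$ and \emph{length} $d_k=|n_k-n_{k+1}|$, and these two numbers determine the edge. We call a walk
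\begin{itemize}
\item \emph{paired} if $(s_1,\dots,s_K)$ is paired,
\item \emph{$L$-separated} if $|d_k-d_l|>L$ whenever steps $k$ and $l$ use different edges,
\item \emph{double} if it uses each of its edges exactly twice.
\end{itemize}

\begin{lemma}\label{walks}
Let $K=2m$ and $L\in\mathbb N$.
\begin{itemize}
\item[(a)] There are $O(N^{m+1})$ paired walks.
\item[(b)] All but $O(LN^m)$ of them are $L$-separated.
\item[(c)] The number of paired walks that are double is $C_mN^{m+1}+O(N^m)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a) and (b) we may fix the pairing $k\mapsto k'$. A point of the linear space
\[
U=\{n\in\mathbb R^K:\ n_k+n_{k+1}=n_{k'}+n_{k'+1}\text{ for all }k\}
\]
is determined by $n_1$ and the $m$ sums. This proves (a) and shows that $\dim U\leq m+1$.

(b) Suppose that steps $k$ and $l$ use different edges and $|d_k-d_l|\leq L$.

If $l\neq k'$, delete step $k'$ from the cycle, and run through the remaining path in the direction that meets step $l$ before step $k$. Choose the starting vertex and the sums of the $m-1$ pairs other than $\{k,k'\}$. This can be done in $O(N^m)$ ways. Every step of the path except $k$ is now forced by its sum. When we reach step $k$ we already know $d_l$, so this step has $O(L)$ possibilities.

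If $l=k'$, then $d_k\neq d_l$ because the edges differ. Hence $n$ satisfies one of the $O(L)$ equations $\pm(n_k-n_{k+1})\pm(n_l-n_{l+1})=c$ with $c\in[L]$. Such an equation fails at $0\in U$, so its solutions in $U$, if any, form an affine space of dimension at most $m$. Some $m$ coordinates determine the points of this space, so at most $N^m$ of them lie in $[N]^K$.

(c) A double walk has $m$ edges and hence at most $m+1$ vertices. Only $O(N^m)$ walks have at most $m$ vertices. The double walks with $m+1$ vertices are the contour walks of rooted plane trees with distinct labels from $[N]$, and there are $C_mN(N-1)\cdots(N-m)$ of these. Such a walk is paired unless two different edges have the same sum. That is a nontrivial linear equation in the labels, so it excludes only $O(N^m)$ walks.
\end{proof}

\section{Proof of Theorem \ref{main}}

By Lemma \ref{LD} we may assume \eqref{D}. Let $V$ bound the variation of the sections $f(\cdot,y)$. They have mean zero, so $|f|\leq V$. Put $c_j(y)=\int_0^1f(x,y)e^{-2\pi ijx}\,dx$. Integration by parts, \eqref{f} and Parseval's identity give
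\begin{equation}\label{c}
c_0=0,\qquad |c_j(y)|\leq\frac V{|j|}\quad(j\neq0),\qquad \int_0^1c_j\,dy=0,\qquad \sum_{j\neq0}\int_0^1c_jc_{-j}\,dy=1.
\end{equation}
Writing the trace as a sum over walks, we have
\[
\mathbb E\Big[\frac1N\Tr X_N^K\Big]=\frac1{N^{K/2+1}}\sum_{n\in[N]^K}\int_0^1\!\!\int_0^1\prod_{k=1}^Kf(a_{s_k}x,b_{d_k}y)\,dx\,dy.
\]

We first integrate over $x$. For every walk and every $y$,
\[
\int_0^1\prod_{k=1}^Kf(a_{s_k}x,b_{d_k}y)\,dx=\sum_{j:\ (s,j)\text{ is a solution}}\ \prod_{k=1}^Kc_{j_k}(b_{d_k}y).
\]
To see this, replace each section by its Fej\'er means and pass to the limit. On the left the means converge in $L^K$. On the right each term is bounded by $V^K$ times the weight of $(s,j)$, and the weights are summable by Lemma \ref{count}.

A walk is determined by $n_1$ and $s$, so each solution arises from at most $N$ walks. By Lemma \ref{count}, the nontrivial solutions therefore contribute $o(1)$ to the moment. For odd $K$ there are no trivial solutions, and \eqref{mom} follows. For $K=2m$ we are left with
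\begin{equation}\label{red}
\mathbb E\Big[\frac1N\Tr X_N^K\Big]=\frac1{N^{m+1}}\sum_{n\text{ paired}}I(n)+o(1),
\end{equation}
where
\[
I(n)=\sum_{j:\ j_{k'}=-j_k\text{ for all }k}\ \int_0^1\prod_{k=1}^Kc_{j_k}(b_{d_k}y)\,dy.
\]
The terms of this series are bounded by the summable quantity $V^K\prod_{\{k,k'\}}j_k^{-2}$. In particular $I(n)$ is bounded uniformly in $n$ and $N$.

Now we integrate over $y$. Let $n$ be paired and $L$-separated. Each of its edges is used either once, or twice by partners $k,k'$. Group the factors in $I(n)$ by edges and apply Lemma \ref{mix} term by term, as the summable bound permits. In the limit $L\to\infty$, an edge used once gives the factor $\int c_{j_k}=0$. If there is no such edge, the limit is $\big(\sum_{j\neq0}\int c_jc_{-j}\big)^m=1$ by \eqref{c}. There are only finitely many ways to pair the $K$ steps and to group them by edges. Hence
\[
\big|I(n)-\mathbf 1\{n\text{ is double}\}\big|\leq\eta(L),
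\]
where $\eta(L)$ does not depend on $n$ or $N$ and tends to zero as $L\to\infty$. Inserting this in \eqref{red} and using Lemma \ref{walks}, we obtain
\[
\mathbb E\Big[\frac1N\Tr X_N^K\Big]=C_m+O(\eta(L))+O_V(L/N)+o(1).
\]
Letting first $N\to\infty$ and then $L\to\infty$ proves \eqref{mom}. Weak convergence follows because the semicircle law is determined by its moments. \qed

\section{Examples}

The following examples are not part of the proof. They show that \eqref{D} is strictly weaker than \eqref{Lo} and cannot be weakened further in Theorem \ref{main}.

\subsection{The sequence $2^s+s$}

The sequence $a_s=2^s+s$ is lacunary with $q=3/2$, and
\[
ja_{s+t}+j'a_s=(2^tj+j')2^s+(j+j')s+jt.
\]
The coefficients of $2^s$ and $s$ cannot both vanish. So this function of $s$ takes each value at most twice, and \eqref{D} holds. On the other hand $|a_{s+1}-2a_s|=s-1$. For large $N$, every pair $(s,s+1)$ with $N\leq s<2N$ thus contributes at least $1/2$ to the sum in \eqref{Lo}, and that condition fails.

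\subsection{Sequences violating condition \eqref{D}}

Let $(a_s)$ be lacunary and suppose that \eqref{D} fails for $j,j',t$. Then there is $c>0$ such that, for infinitely many $N$ and suitable $\nu=\nu_N$, the set $S=\{s\in[N]: ja_{s+t}+j'a_s=\nu\}$ has at least $cN$ elements. Take
\[
b_d=2^d,\qquad f(x,y)=\cos\big(2\pi(jx+y)\big)+\cos\big(2\pi(j'x-2^ty)\big).
\]
All other hypotheses of Theorem \ref{main} hold. The entries of $X_N$ have mean square $1/N$ and nonnegative Fourier coefficients. Hence all terms of
\[
\mathbb E\big[\Tr X_N^4\big]=\sum_{n,n',u,v\in[N]}\mathbb E\big[(X_{n',u}X_{u,n})(X_{n',v}X_{v,n})\big]
\]
are nonnegative, and each of the $2N^3-N^2$ terms with $n=n'$ or $u=v$ is at least $N^{-2}$.

Now let $n'=n+t\leq N$. If $u\leq n$ and $n+u\in S$, then the Fourier coefficients of $X_{n',u}X_{u,n}$ at $\pm(\nu,0)$ are at least $1/(4N)$. There are $\rho_n=\#(S\cap(n,2n])$ such $u$, and they give $\rho_n(\rho_n-1)$ further terms of size at least $1/(16N^2)$. Since
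\[
\sum_{n\leq N-t}\rho_n\geq\sum_{s\in S}\big(\lfloor s/2\rfloor-t\big)\geq\frac{c^2N^2}4-O_t(N),
\]
the Cauchy--Schwarz inequality yields $\sum_{n\leq N-t}\rho_n(\rho_n-1)\geq c^4N^3/16-O_t(N^2)$. Therefore
\[
\limsup_{N\to\infty}\mathbb E\Big[\frac1N\Tr X_N^4\Big]\geq2+\frac{c^4}{256}>C_2,
\]
and \eqref{mom} fails for $K=4$.

\end{document}
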